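# Exactly Fair Pre-Processing in High Dimensions Is Equivalent to Approximating Total Variation Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The best fair pre-processor for a fixed classifier solves a convex program whose size is exponential in the number of features. We determine when this program can be solved efficiently. Consider any family of data models that is closed under conditioning and mixing. We prove that a near-optimal, attribute-blind pre-processor satisfying equalized odds *exactly* can be computed in randomized polynomial time if and only if total variation distance can be efficiently approximated to relative error in that family. In that case we obtain the whole fairness-accuracy region: every attainable array of confusion matrices, mixed with an arbitrarily small amount of noise, is reproduced exactly by a polynomial-time pre-processor. This covers mixtures of product distributions, hidden Markov models and latent tree models, with any number of labels and groups. For general Bayesian networks, it is NP-hard to beat a coin flip. Finally, we show that access to the sensitive attribute removes this barrier for every model when there are two labels, and does not remove it when there are three.

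## 1 Introduction

Classifiers used in lending, hiring and medicine can err at different rates on different demographic groups, even when they are never told the group [2]. Equalized odds [3] rules this out by requiring the prediction to be independent of the sensitive attribute given the true outcome. If a deployed classifier cannot be retrained, the requirement must be met by changing its input (pre-processing) or its output (post-processing).

Khodadadian, Ghassami and Kiyavash [1] formulated both options as convex programs, assuming the joint distribution is given. They showed that, under a mild condition, a pre-processor can imitate any post-processor. They also noted that the pre-processing program can be computationally infeasible on a large feature space, and reduced it to a linear program. With $n$ binary features, that linear program still has $4^n$ variables. This leaves open whether the advantage of pre-processing can be obtained in high dimensions, and whether it helps to give the pre-processor the sensitive attribute.

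In this paper we answer both questions, for distributions specified by a probabilistic model. The difficulty turns out to be exactly that of approximating total variation (TV) distance to relative error. The positive direction has an unusual feature. Computing the error rates of a given classifier is #P-hard even for naive Bayes data. Nevertheless, our algorithm outputs a near-optimal pre-processor whose error rates are known exactly, and are exactly equal across groups.

Earlier methods give up efficiency, optimality or exactness. The programs of [1, 4] enumerate the feature space. The post-processors of [3, 8] need the exact confusion matrices of the classifier and can be far from optimal [5]. Sample-based methods [5, 6, 7] leave a violation that decreases only polynomially with the sample size, and Corollary 2 shows that this relaxed problem can be trivial when the exact one is hard. Wang, He, Gao and Calmon [9] characterize the attainable confusion matrices through Blackwell's theorem. They bound the fairness frontier from above by an iterative procedure with an asymptotic convergence guarantee. To our knowledge, no polynomial-time algorithm for exact, near-optimal, attribute-blind equalized odds was known even for naive Bayes.

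Our work builds on the study of TV distance. Exact computation is #P-hard for product distributions, and relative approximation is NP-hard for Bayesian networks [10]. Approximation schemes were found for product distributions [11] and then for mixtures [12, 13]. Bhattacharyya, Cormode, Fu and Meel [14] recently handled arbitrarily many mixture components and structured circuits. These algorithms estimate a number, and do not construct a decision rule on the original domain. In mechanism design, sampled polytopes have been used to meet constraints approximately [16], and Bernoulli factories to meet them exactly [15]. Our rule, unlike a Bernoulli factory, outputs its probabilities explicitly. We borrow sampling from approximate counting [17], well-conditioned bases [18, 19], sampling of $L_1$ norms [20], and the recursive splitting of a promised value [21].

We make the following contributions.

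- We approximate the entire fairness-accuracy region of a black-box classifier in polynomial time, given a TV approximation scheme. We realize any point of it with a prescribed amount of noise and no other error (Theorem 1).
- We prove the converse. Both blind pre-processing with two labels and attribute-aware pre-processing with three labels are equivalent to TV approximation (Theorem 2).
- We show that attribute-aware pre-processing with two labels is tractable for every model (Theorem 3). The sensitive attribute therefore has computational value as well as statistical value.
- We give a general method for turning sampled estimates of exponentially large sums into exact equalities (Proposition 1).

Section 2 sets up the model. Section 3 states the guarantee for the pre-processor, and Section 4 compares blind and aware pre-processing. Section 5 describes the linear programs behind the algorithm, and Section 6 concludes. Proofs are in the appendices.

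## 2 Model Description

An individual has features $X\in\{0,1\}^n$, a sensitive attribute $A\in\mathcal A$, and a true outcome $Y\in\mathcal Y$, where $|\mathcal Y|=k$. Larger feature alphabets are encoded in bits. The pair $S=(Y,A)$ takes $m$ values, each with a given positive rational probability. We write $P_s$ for the law of $X$ given $S=s$. For a string $u$ of length at most $n$, the notation $x\succeq u$ means that $u$ is a prefix of $x$, and $P_s(u)=\sum_{x\succeq u}P_s(x)$.

A fixed classifier maps an input $\tilde x$ to a distribution $W(\cdot|\tilde x)$ on $\mathcal Y$. A *blind* pre-processor is a channel $P_{\tilde X|X}$, and an *aware* pre-processor is a channel $P_{\tilde X|X,A}$. The prediction $\hat Y$ is obtained by applying $W$ to $\tilde X$. The *confusion array* of the pre-processor is $M=(M_s)_s$, where $M_s=P_{\hat Y|S=s}$.

### 2.1 Accuracy Measure

For a distortion function $d:\mathcal Y\times\mathcal Y\to[0,1]$, the distortion $\mathbb E[d(Y,\hat Y)]$ is a linear function of $M$. We also allow an editing cost $c(x,\tilde x)\in[0,1]$, such as the fraction of features changed. The *cost* of a pre-processor is $\mathbb E[c(X,\tilde X)]$. The setting of [1] is $c=0$.

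### 2.2 Discrimination Measures

A pre-processor satisfies *equalized odds* if $M_{y,a}$ does not depend on $a$, for every $y$. Following [1], we measure violations with an $f$-divergence:
$$\mathrm{Disc}_f(M)=\max_{a,a'}\sum_y P_Y(y)\,\mathrm D_f(M_{y,a}\|M_{y,a'}).$$
This function is convex in $M$. We write $\mathrm{TV}(P,Q)=\sum_x(P(x)-Q(x))_+$.

### 2.3 Access to the Distribution and the Classifier

**Definition 1.** A *model* is a description of a list of distributions $(P_s)$ on $\{0,1\}^n$ from which every $P_s(u)$ can be computed exactly, as a rational number, in polynomial time.

Examples include mixtures of product distributions, hidden Markov models, autoregressive networks, and Bayesian networks with their variables in topological order.

We assume that the problem for *one individual* is easy. That is, given $x$, $\lambda\in\mathbb Q^k$ and rational $\mu\ge0$, a deterministic polynomial-time routine returns an input $\tilde x$ minimizing
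$$\langle\lambda,W(\cdot|\tilde x)\rangle+\mu\,c(x,\tilde x),\tag{1}$$
together with $W(\cdot|\tilde x)$ and $c(x,\tilde x)$. Nothing else is assumed about $W$.

With two labels and $c=0$, this means knowing inputs $x_{\min}$ and $x_{\max}$ that minimize and maximize $W(1|\cdot)$, as in [1]. With $k$ labels and $c=0$, it suffices to know, for each label, an input that is assigned that label with certainty. Some assumption of this kind is needed, since finding an input with a given label can encode satisfiability.

Throughout, $L$ bounds $n$, $m$, the size of the input, and the bit lengths of all values of $P_s(u)$, $W$ and $c$.

**Definition 2.** A pre-processor is *explicit* if a deterministic polynomial-size circuit maps $x$, or $(x,a)$, to the list of its nonzero transition probabilities, which are rational. *Exact design* is the problem of finding an explicit pre-processor that satisfies equalized odds and has distortion within $\varepsilon$ of the least possible under that constraint. An algorithm is *efficient* if it succeeds with probability $1-\delta$ in time $\mathrm{poly}(L,1/\varepsilon,\log(1/\delta))$.

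An FPRAS for a nonnegative quantity is an efficient algorithm that estimates it within a factor $1\pm\varepsilon$.

**Definition 3.** Let $r(x)=(P_s(x))_s\in\mathbb R^m$. A *distance oracle* for a model is an FPRAS, on input a prefix $u$ and $v\in\mathbb Q^m$, for the seminorm
$$N_u(v)=\sum_{x\succeq u}|\langle v,r(x)\rangle|.$$

## 3 Designing the Pre-processor

The following theorem holds for blind and for aware pre-processors.

**Theorem 1.** *Suppose the model has a distance oracle, and let $0<\varepsilon\le1/2$. An efficient algorithm computes a distribution $\bar W$ on $\mathcal Y$ and a polytope $\mathcal R$ of pairs $(M,C)$ with the following properties.*

1. *$\mathcal R$ contains the confusion array and cost of every pre-processor.*
2. *Linear programs over $\mathcal R$ can be solved in polynomial time.*
3. *From any rational $(M,C)\in\mathcal R$, one can construct in polynomial time an explicit pre-processor with cost at most $C+2\varepsilon$ and with*
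$$P_{\hat Y|S=s}=(1-\varepsilon)M_s+\varepsilon\bar W\qquad\text{for every }s.\tag{2}$$

The proof is in Appendix C.

Equation (2) is an exact identity, and the noise $\bar W$ is the same for all groups. By convexity, the resulting discrimination is at most $(1-\varepsilon)\mathrm{Disc}_f(M)$, for all $f$ at once. The program of [1] can therefore be replaced by a convex program over $\mathcal R$, which has dimension at most $mk+1$. For total variation this is a linear program, which gives the following.

**Corollary 1.** *Suppose the model has a distance oracle. Let $\Delta$ and $C$ be rational, and let $D^*$ be the least distortion among pre-processors with $\mathrm{Disc}_{\mathrm{TV}}\le\Delta$ and cost at most $C$, assuming there is one. One can efficiently construct an explicit pre-processor with cost at most $C+2\varepsilon$ and*
$$\mathrm{Disc}_{\mathrm{TV}}\le(1-\varepsilon)\Delta,\qquad \mathbb E[d(Y,\hat Y)]\le(1-\varepsilon)D^*+\varepsilon\bar D,$$
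*where $\bar D\le1$ is the distortion of predicting from $\bar W$. Taking $\Delta=0$ and $C=1$ solves exact design.*

The improvement $\bar D-D^*$ over uninformed guessing is thus approximated to relative error, even when it is exponentially small.

**Remark 1.** The conditional constraint of [1], $\mathbb E[d(Y,\hat Y)|X=x]\le D$ for all $x$, can be included whenever it is feasible. It adds one linear inequality to each polytope $H(x)$ in Appendix C. The constructed pre-processor then meets it for every individual, with $D+\varepsilon$ in place of $D$.

**Remark 2.** The algorithm never computes the confusion matrices of $W$ on the original data, and doing so is intractable. If the two classes have product laws $P$ and $Q$, and $W$ is the likelihood ratio test, then its true and false positive rates differ by $\mathrm{TV}(P,Q)$. This quantity is #P-hard [10, Theorem 4]. So even the coefficients of the small post-processing program are hard to compute exactly.

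## 4 Comparison of Blind and Aware Pre-processing

We now show that the distance oracle is necessary. For a distribution $P$ on $\{0,1\}^n$, let $P^*$ be the law of the string $10X$, where $X\sim P$.

**Definition 4.** A family of models is *closed* if the following holds. Given a model $(P_s)$ in the family and a prefix $u$, take any list of rational mixtures of point masses on $\{0,1\}^{n+2}$ and of the distributions $P_s(\cdot|u)^*$ with $P_s(u)>0$. Then this list has a description in the family that can be computed in polynomial time.

**Theorem 2.** *For a closed family of models, the following are equivalent.*

- *(a) There is an FPRAS for the TV distance between two distributions of a model.*
- *(b) The conclusion of Theorem 1 holds throughout the family.*
- *(c) Blind exact design with two labels and two groups has an efficient algorithm.*
- *(d) Aware exact design with three labels and two groups has an efficient algorithm.*

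*The equivalence remains true if (c) and (d) are restricted to 0–1 distortion, uniform $S$, and a classifier that reads a label from the first two bits of its input.*

The proof is in Appendix D. The theorem leaves out one case, aware design with two labels, and in this case no assumption is needed.

**Theorem 3.** *With two labels and any number of groups, aware exact design has an efficient algorithm for all models.*

The proof is in Appendix E.

To apply Theorem 2 we use two known results. First, there is an FPRAS for the TV distance between mixtures of product distributions, polynomial in the dimension and in the number of components. There is also one for smooth, structured-decomposable probabilistic circuits with a common architecture [14]. Second, deciding whether two Bayesian networks of in-degree two define different distributions is NP-hard [10, Theorem 9].

**Corollary 2.**

1. *Theorem 1 and Corollary 1 hold unconditionally for mixtures of product distributions, for time-inhomogeneous hidden Markov models, and for latent tree models on a common tree. The time is polynomial in the numbers of features, labels, groups, and components or hidden states.*
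2. *Fix a rational $\theta\in(0,1/4)$. For two labels, two groups and Bayesian networks of in-degree four, it is NP-hard to tell whether the least error of a blind pre-processor satisfying equalized odds is at most $\theta$ or at least $1/2-\theta$. On the same instances, the aware optimum is always at most $\theta$. Some blind pre-processor also always has both error and $\mathrm{Disc}_{\mathrm{TV}}$ at most $\theta$.*
3. *Blind exact design has an efficient algorithm for all models if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$.*
4. *Blind exact design in time $\mathrm{poly}(L,\log(1/\varepsilon))$ is #P-hard, already for mixtures of three product distributions.*

The proof is in Appendix F.

## 5 Linear Programming Formulation

Theorem 1 follows from a general statement about prescribing conditional means. Suppose each $x$ has a nonempty polytope $H(x)\subseteq[-2,2]^\ell$ of allowed responses. Assume that its vertices have polynomial bit length and that, given $x$, linear functions can be optimized over it in deterministic polynomial time. Let $B=[-1,1]^\ell$, and for $t\ge0$ define
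$$K_u(t)=\Big\{\sum_{x\succeq u}r(x)h(x)^{\mathsf T}:\ h(x)\in H(x)+tB\text{ for all }x\Big\}\subseteq\mathbb R^{m\times\ell}.$$
With $\emptyset$ the empty prefix, $K_\emptyset(0)$ is the set of attainable arrays $(\mathbb E[h(X)|S=s])_s$.

**Proposition 1.** *Suppose the model has a distance oracle, and let $0<\gamma\le1$. In time $\mathrm{poly}(L,\ell,1/\gamma,\log(1/\delta))$ one can compute a polytope $\hat K$, with a polynomial-time linear optimization routine, such that the following holds with probability $1-\delta$. We have $K_\emptyset(0)\subseteq\hat K$. Moreover, every rational $z\in\hat K$ yields a deterministic polynomial-time computable function $h$ with*
$$h(x)\in H(x)+\gamma B\ \text{ for all }x,\qquad \sum_x r(x)h(x)^{\mathsf T}=z.$$

Sampling from the data distribution is not enough for this, because $K_u(0)$ can be exponentially thin in directions that matter for fairness. We use instead a distribution that is adapted to all directions at once.

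**Lemma 1.** *Given a prefix $u$ and a distance oracle, one can efficiently construct a distribution $w_u$ on $\{x\succeq u\}$ such that*
$$|\langle v,r(x)\rangle|\le 512\,m^2\,w_u(x)\,N_u(v)\qquad\text{for all }v\in\mathbb R^m,\ x\succeq u.$$
*Exact sampling from $w_u$ and exact evaluation of $w_u(x)$ take polynomial time.*

The proof is in Appendix A.

Put $t_j=j\gamma/(n+1)$. For a prefix $u$ of length $j$, samples from $w_u$ give a polytope $\hat K_u$ with
$$K_u(t_j)\subseteq\hat K_u\subseteq K_u(t_{j+1}).\tag{3}$$
The slack increases with the depth, so for $j<n$ the sampled polytopes are exactly nested:
$$\hat K_u\subseteq K_u(t_{j+1})=K_{u0}(t_{j+1})+K_{u1}(t_{j+1})\subseteq\hat K_{u0}+\hat K_{u1}.\tag{4}$$

To evaluate $h(x)$, start from $z_\emptyset=z$ and read $x$ one bit at a time. At each prefix $u$, solve the linear program
$$z_{u0}+z_{u1}=z_u,\qquad z_{u0}\in\hat K_{u0},\qquad z_{u1}\in\hat K_{u1},\tag{5}$$
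with a fixed rule for breaking ties. At the leaf, $z_x=r(x)h(x)^{\mathsf T}$ determines $h(x)$.

Each individual solves only $n$ of these programs. Two individuals with a common prefix solve the same programs along it, so the values $z_x$ sum to $z$ with no error. Appendix B gives the full proof.

## 6 Conclusion

We characterized when the optimal fair pre-processor can be approximated in high dimensions without relaxing fairness. For two labels with access to the sensitive attribute, this is always possible. Without the attribute, or with a third label, it is possible exactly when total variation distance can be approximated to relative error. Any new approximation scheme for a closed family of models therefore gives a fair pre-processing algorithm for that family.

As in [1], fairness is exact with respect to the given distribution, and errors in estimating that distribution are a separate matter. The design stage fails with probability $\delta$, which can be made exponentially small. Our polynomial running times are large, and we have not tried to reduce them.

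# Appendices

We use two standard tools.

*Polytopes* [22, Chapter 6]. A rational polytope has vertices of polynomial bit length if and only if it is defined by inequalities of polynomial bit length. For such polytopes, exact linear optimization and separation are polynomial-time equivalent. Hence one can optimize over Minkowski sums, affine images and intersections of them, and find lexicographically smallest points, in polynomial time.

*Fixed seeds* [23]. Suppose a randomized routine will only be run on inputs of length at most $p$. Reduce its failure probability to $\delta2^{-p-1}$ and draw its random string once. With probability $1-\delta$, the result is a deterministic routine that is correct on all these inputs. Every procedure below is aborted if it exceeds the time bound proved for its successful runs.

## A Proof of Lemma 1

We first record a uniform law of large numbers, proved by the usual net argument [20].

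**Lemma 2.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^p$. Let each $F_x:\mathbb R^p\to\mathbb R$ be positively homogeneous and $\Lambda$-Lipschitz for this seminorm. Let $x_1,\dots,x_T$ be independent samples from $w$, where*
$$T\ge 8\Lambda^2\eta^{-2}\big(p\ln(1+8\Lambda/\eta)+\ln(2/\delta)\big).$$
*Then, with probability $1-\delta$,*
$$\Big|\frac1T\sum_iF_{x_i}(V)-\mathbb E_wF_x(V)\Big|\le\eta\|V\|\qquad\text{for all }V.$$

*Proof.* The functions $F_x$ descend to the quotient by the kernel of the seminorm. The unit sphere of the quotient has an $\eta/(4\Lambda)$-net of size at most $(1+8\Lambda/\eta)^p$. On the sphere, $|F_x|\le\Lambda$. By Hoeffding's inequality, the deviation at a net point exceeds $\eta/2$ with probability at most $2\exp(-T\eta^2/(8\Lambda^2))$. The deviation is $2\Lambda$-Lipschitz, so moving off the net adds at most $\eta/2$. Homogeneity completes the proof. ∎

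Fix $u$ and write $N=N_u$. Run the distance oracle with accuracy $\eta=1/(6n)$ and a fixed seed, and call its answers $\hat N$. We check below that all queries have polynomial length.

**Sampling for one direction.** Given $v$, generate $x\succeq u$ bit by bit, as in [17]. At a prefix $u'$, let $\hat p_b$ be proportional to $\hat N_{u'b}(v)$ for $b\in\{0,1\}$, and let $\hat p_b=1/2$ if both estimates vanish. Choose a dyadic number
$$p_0\in[(1-\eta)\hat p_0,\ (1-\eta)\hat p_0+\eta]$$
with $O(\log n)$ bits. Set $p_1=1-p_0$, and output the bit $b$ with probability $p_b$.

Both bits satisfy $p_b\ge(1-\eta)\hat p_b$. Since $N_{u'}=N_{u'0}+N_{u'1}$, this gives $p_b\ge(1-3\eta)N_{u'b}(v)/N_{u'}(v)$ whenever $N_{u'}(v)>0$. The product along a path telescopes, and $(1-3\eta)^n\ge1/2$. The resulting law $w^v$ therefore satisfies
$$|\langle v,r(x)\rangle|\le2w^v(x)N(v).\tag{6}$$

**Regularization.** Let $E$ be the span of $\{r(x):x\succeq u\}$. Let $G$ be a matrix whose rows are vectors $r(x)$ that form a basis of $E$. For $v\in E$ we have $v=G^{\mathsf T}(GG^{\mathsf T})^{-1}Gv$, and $\|Gv\|_1\le N(v)$. By Cramer's rule there is an explicit polynomial $\beta=\beta(L)$ such that, with $\rho=2^{-\beta}$,
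$$\rho\|v\|_1\le N(v)\qquad\text{for }v\in E.\tag{7}$$
We do not need to compute $E$ or $G$. Define the norm $N^+(v)=N(v)+\rho\|v\|_1$.

**Improving a basis.** We maintain a basis $b_1,\dots,b_m$ of determinant one, starting from the standard basis. Each round has three steps.

1. Use the oracle to choose powers of two $\nu_j$ with $\nu_j/4\le N^+(b_j)\le\nu_j$, and put $a_j=b_j/\nu_j$. Let $w$ be a mixture of the laws $w^{a_j}$ with dyadic weights, each at least $1/(2m)$. By (6),
$$|\langle a_j,r(x)\rangle|\le4m\,w(x)\qquad\text{for all }j\text{ and }x.\tag{8}$$

2. For $\alpha\in\mathbb R^m$, write $a(\alpha)=\sum_j\alpha_ja_j$. Draw $T$ samples from $w$ and define
$$\Phi(\alpha)=\frac1T\sum_i\frac{|\langle a(\alpha),r(x_i)\rangle|}{w(x_i)}+\rho\|a(\alpha)\|_1.$$
Apply Lemma 2 with the norm $\|\alpha\|_1$, the Lipschitz constant $4m$ from (8), and accuracy $1/(64m)$. For polynomial $T$ it gives $|\Phi(\alpha)-N^+(a(\alpha))|\le1/64$ whenever $\|\alpha\|_\infty\le1$.

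3. For each $j$, minimize $\Phi$ subject to $\alpha_j=1$ and $\|\alpha\|_\infty\le1$. This is a linear program. If every minimum is at least $1/32$, stop and output $w$. Otherwise take $j$ and a minimizer with value below $1/32$. Round the minimizer to a dyadic grid of spacing at most $1/(64m)$, keeping $\alpha_j=1$. Replace $b_j$ by $\nu_ja(\alpha)$.

**Running time.** A replacement adds multiples of the other basis vectors to $b_j$, so it preserves the determinant. The rounded vector satisfies
$$N^+(a(\alpha))\le\tfrac1{32}+\tfrac1{64}+\tfrac1{64}\le\tfrac14N^+(a_j).$$
So the product $\prod_jN^+(b_j)$ falls by a factor of at least four. It starts at no more than $2^m$, and by Hadamard's inequality it is always at least $\rho^m$. Hence there are $O(m\beta)$ rounds.

Each $N^+(b_j)$ stays in $[(\rho/2)^m,2]$. Thus $\|b_j\|_1\le2/\rho$, and the ratios $\nu_j/\nu_i$ have $O(m\beta)$ bits. The entries of the basis are dyadic, and their denominators gain $O(m\beta)$ bits per round. All oracle queries therefore have polynomial length. A union bound over the rounds controls the failure probability.

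**Conclusion.** At termination, symmetry and homogeneity give $N^+(a(\alpha))\ge\|\alpha\|_\infty/64$ for all $\alpha$. By (8), every $v=a(\alpha)$ satisfies
$$|\langle v,r(x)\rangle|\le4m^2w(x)\|\alpha\|_\infty\le256\,m^2w(x)N^+(v).$$
Projecting $v$ orthogonally onto $E$ changes neither $\langle v,r(x)\rangle$ nor $N(v)$. On $E$ we have $N^+\le2N$ by (7). This proves the lemma with $w_u=w$. ∎

## B Proof of Proposition 1

**The sampled polytopes.** Let $\eta=\gamma/(2(n+1))$. For a prefix $u$ of length $j$, draw $x_1,\dots,x_T$ from $w_u$ and set
$$\hat K_u=\Big\{\frac1T\sum_{i=1}^T\frac{r(x_i)h_i^{\mathsf T}}{w_u(x_i)}:\ h_i\in H(x_i)+(t_j+\eta)B\Big\}.$$
This is a Minkowski sum of linear images of the given polytopes and the cube. Its vertices have polynomial bit length, and linear functions can be optimized over it term by term.

For $V\in\mathbb R^{m\times\ell}$ with columns $V_1,\dots,V_\ell$, define
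$$\|V\|_u=\sum_{i}N_u(V_i)=\sum_{x\succeq u}\|V^{\mathsf T}r(x)\|_1.$$
If $\sigma_u$ is the support function of $K_u(0)$, then that of $K_u(t)$ is $\sigma_u(V)+t\|V\|_u$. The support function of $\hat K_u$ is $\frac1T\sum_iF_{x_i}(V)$, where
$$F_x(V)=\frac1{w_u(x)}\max\big\{r(x)^{\mathsf T}Vh:\ h\in H(x)+(t_j+\eta)B\big\}.$$

By Lemma 1, $w_u(x)=0$ implies $r(x)=0$. Hence $\mathbb E_{w_u}F_x(V)=\sigma_u(V)+(t_j+\eta)\|V\|_u$. The sets in the maximum lie in $[-3,3]^\ell$, so Lemma 1 also shows that $F_x$ is $1536m^2$-Lipschitz for $\|\cdot\|_u$. By Lemma 2, for polynomial $T$ and with high probability, every $V$ satisfies
$$\sigma_u(V)+t_j\|V\|_u\le\frac1T\sum_iF_{x_i}(V)\le\sigma_u(V)+t_{j+1}\|V\|_u.$$
Inequalities between support functions are inclusions between compact convex sets, so (3) holds.

**One seed for all prefixes.** First fix the seed of the distance oracle, with failure probability $\delta/2$. Make the remaining construction of $\hat K_u$ fail with probability at most $\delta2^{-n-2}$ for each $u$, and use the same random string for every $u$. There are fewer than $2^{n+1}$ prefixes. So with probability $1-\delta$, the map $u\mapsto\hat K_u$ is a deterministic polynomial-time procedure that satisfies (3), and hence (4), for every $u$. Put $\hat K=\hat K_\emptyset$, which contains $K_\emptyset(0)$ by (3).

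**Exact realization.** Let $z_\emptyset=z\in\hat K$. Given $z_u\in\hat K_u$ with $|u|<n$, the set $\hat K_{u0}\cap(z_u-\hat K_{u1})$ is nonempty by (4). Let $z_{u0}$ be its lexicographically smallest point, and put $z_{u1}=z_u-z_{u0}$. This defines $z_u\in\hat K_u$ for all prefixes. By induction on the depth, $\sum_xz_x=z$.

At a leaf, (3) gives $z_x\in K_x(\gamma)$. So $z_x=r(x)h(x)^{\mathsf T}$ for some $h(x)\in H(x)+\gamma B$. If $r(x)\ne0$, we recover $h(x)$ by dividing a row of $z_x$ by the corresponding nonzero entry of $r(x)$. If $r(x)=0$, then $z_x=0$, and we take any point of $H(x)$.

**Bit lengths.** The point $z_{u0}$ is a vertex of the intersection. It therefore solves a nonsingular system $Gz_{u0}=g+G'z_u$, with matrices viewed as vectors. The integer data $G,G',g$ come from inequalities for $\hat K_{u0}$ and $\hat K_{u1}$, so their size is bounded by a polynomial that does not depend on $z_u$. A common denominator for $z_u$, multiplied by $|\det G|$, is a common denominator for $z_{u0}$ and $z_{u1}$. All entries have magnitude at most three, since $\hat K_u\subseteq K_u(\gamma)$. Bit lengths thus grow by a fixed polynomial amount at each level, and the $n$ steps along a path take polynomial time. ∎

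## C Proof of Theorem 1

The aware case reduces to the blind case by prepending a binary encoding of $A$ to $X$. Each seminorm of the enlarged model is a sum, over groups, of seminorms of the original model. So the enlarged model also has a distance oracle.

**Coordinates for the outputs of $W$.** Using (1) with $\mu=0$, we can optimize any linear function of $W(\cdot|\tilde x)$. Optimize in both directions along a basis of vectors orthogonal to the affine span of the outputs found so far, and repeat until no new dimension appears. This gives inputs $\tilde x_0,\dots,\tilde x_J$, with $J<k$, whose outputs $W_0,\dots,W_J$ form an affine basis for all outputs. Write
$$W(\cdot|\tilde x)=W_0+\sum_{j=1}^J\alpha_j(\tilde x)(W_j-W_0).$$

While some input has $|\alpha_j(\tilde x)|>2$, replace $\tilde x_j$ by that input, as in [18]. Each replacement at least doubles the volume of the simplex spanned by $W_0,\dots,W_J$. This volume lies between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. After polynomially many steps, therefore, $|\alpha_j(\tilde x)|\le2$ for all $j$ and $\tilde x$. Put $\bar W=\frac1{J+1}\sum_{j=0}^JW_j$.

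**The polytope.** Let $H(x)\subseteq[-2,2]^{J+1}$ be the convex hull of the points
$$(\alpha(\tilde x),c(x,\tilde x))\quad\text{and}\quad(\alpha(\tilde x),1),$$
taken over all $\tilde x$. Routine (1) minimizes linear functions over $H(x)$. If the last coefficient is negative, we call it with $\mu=0$ and take the last coordinate to be $1$.

Apply Proposition 1 with $\gamma=\varepsilon/k^2$. Map each $z\in\hat K$ to the pair
$$M_s=W_0+\sum_{j=1}^Jz_{sj}(W_j-W_0),\qquad C=\sum_sP_S(s)\,z_{s,J+1}.$$
Let $\mathcal R$ be the image, intersected with the constraints $M_s\ge0$. Property 2 follows from the facts on polytopes.

Any pre-processor defines $h(x)=\mathbb E[(\alpha(\tilde X),c(x,\tilde X))\mid X=x]\in H(x)$. The array of its conditional means lies in $K_\emptyset(0)\subseteq\hat K$, and it maps to the confusion array and cost of the pre-processor. This proves property 1.

**The pre-processor.** Given $(M,C)\in\mathcal R$, find a preimage $z\in\hat K$, and let $h$ be the function from Proposition 1. On input $x$, compute a decomposition $h(x)=g+e$ with $g\in H(x)$ and $\|e\|_\infty\le\gamma$.

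Next write $g$ as a convex combination of polynomially many points returned by routine (1). To find them, run the membership test for $g\in H(x)$ and record the points that the routine returns. The same run is valid for the convex hull of the recorded points, so that hull contains $g$, and a linear program gives the weights. The result is a distribution $\pi$ on inputs with
$$\mathbb E_\pi\alpha_j=g_j\quad(1\le j\le J),\qquad \mathbb E_\pi c(x,\cdot)\le g_{J+1}.$$

With probability $1-\varepsilon$, the pre-processor draws $\tilde X$ from $\pi$. With probability $\varepsilon$, it outputs $\tilde x_j$ with probability $p_j$, where
$$p_j=\frac1{J+1}+\frac{1-\varepsilon}{\varepsilon}\,e_j\quad(1\le j\le J),\qquad p_0=1-\sum_{j=1}^Jp_j.$$
These numbers are nonnegative, because $(1-\varepsilon)|e_j|/\varepsilon\le1/k^2$ and $J/k^2\le1/(J+1)$. For $1\le j\le J$,
$$\mathbb E[\alpha_j(\tilde X)|X=x]=(1-\varepsilon)g_j+\varepsilon p_j=(1-\varepsilon)h_j(x)+\frac{\varepsilon}{J+1}.$$
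Averaging over $x\sim P_s$ and using $\sum_xP_s(x)h_j(x)=z_{sj}$ gives (2). The cost is at most
$$(1-\varepsilon)\,\mathbb E[g_{J+1}]+\varepsilon\le C+\gamma+\varepsilon\le C+2\varepsilon.$$
This proves property 3. ∎

## D Proof of Theorem 2

Let $x^0,x^1,x^2$ be the strings $00$, $01$, $11$, each followed by $n$ zeros. Write $\mathbf 1_0,\mathbf 1_1,\mathbf 1_2$ for their point masses. These strings lie outside the support of every distribution $P^*$.

**(a) implies (b).** By Theorem 1, it suffices to build a distance oracle. Given $u$ and $v$, separate the positive and negative entries of $v$. This writes the signed measure
$$\mu(x)=\langle v,r(x)\rangle\,\mathbb 1\{x\succeq u\}$$
as $\alpha P-\beta Q$. Here $\alpha,\beta\ge0$ are exactly computable, and $P,Q$ are mixtures of the distributions $P_s(\cdot|u)$. Changing the sign of $v$ if necessary, assume $\alpha\ge\beta$. If $\beta=0$, then $N_u(v)=\alpha$.

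Otherwise let $Q'=(\beta/\alpha)Q^*+(1-\beta/\alpha)\mathbf 1_2$. By closure, $(P^*,Q')$ is a model in the family. With $\mu_+=\sum_x\mu(x)_+$,
$$\mu_+=\alpha\,\mathrm{TV}(P^*,Q'),\qquad N_u(v)=2\mu_+-(\alpha-\beta),\qquad N_u(v)\ge\mu_+.$$
A relative error $\eta$ in the TV distance therefore gives a relative error of at most $2\eta$ in $N_u(v)$.

**(b) implies (c) and (d).** Minimize distortion over $\mathcal R$ subject to equalized odds, and apply (2).

For the converses, let $P,Q$ be two distributions of a model. Take $\tau\in(0,1]$ and $\theta\in(0,1/4]$, and put
$$t^*=\min\{1,\ \mathrm{TV}(P,Q)/\tau\}.$$
We use uniform $S$, 0–1 distortion, and a classifier that reads a label from the first two bits of its input, with every label occurring. A pre-processor can then implement any randomized decision rule.

**An instance for (c).** Index the laws by $(y,a)$ and set
$$P_{0,0}=P_{0,1}=\mathbf 1_0,\qquad P_{1,0}=(1-\theta)\mathbf 1_1+\theta P^*,$$
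$$P_{1,1}=(1-\theta-\theta\tau)\mathbf 1_1+\theta\tau\mathbf 1_0+\theta Q^*.$$
Let $h(x)$ be the probability of predicting $1$, and put $t=h(x^1)-h(x^0)$. The false positive rates always agree. So equalized odds is equivalent to
$$\tau\big(h(x^1)-h(x^0)\big)=\mathbb E_{Q^*}h-\mathbb E_{P^*}h.\tag{9}$$

This forces $t\le t^*$. The value $t^*$ is attained by taking $h(x^0)=0$, $h(x^1)=t^*$, and, on the remaining strings, a suitable multiple of the indicator of $\{Q^*>P^*\}$.

Under equalized odds, the false positive rate is $h(x^0)$ and the true positive rate is within $\theta$ of $h(x^1)$. Hence
$$\big|\Pr(\hat Y\ne Y)-(1-t)/2\big|\le\theta/2.\tag{10}$$
With $\theta=\varepsilon$, any solution to exact design therefore satisfies
$$t^*-4\varepsilon\le t\le t^*.\tag{11}$$

**An instance for (d).** Use the labels $1,2,3$. In group $0$, give them the laws $\mathbf 1_0$, $\mathbf 1_1$ and $(\mathbf 1_0+\mathbf 1_1)/2$. In group $1$, with $R=(P^*+Q^*)/2$, give them the laws
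$$(1-\theta)\mathbf 1_0+\theta R,\qquad(1-\theta)\mathbf 1_1+\theta R,\qquad\frac{1-\theta-\theta\tau}2\mathbf 1_0+\frac{1-\theta+\theta\tau}2\mathbf 1_1+\theta P^*.$$
Let $h(x)$ be the distribution of the prediction in group $1$, and let $M_1,M_2,M_3$ be the resulting rows of its confusion matrix.

Group $0$ can match these rows if and only if $M_3=(M_1+M_2)/2$. Expanding, this condition is (9), now as an equation between vectors. Put $t=\mathrm{TV}(h(x^0),h(x^1))$. The data processing inequality and (9) give $t\le t^*$. The accuracy is
$$\frac13\sum_yM_y(y)\le\frac13\sum_y\max\{M_1(y),M_2(y)\}=\frac{1+(1-\theta)t}3.$$
The binary rule constructed above, with its outputs renamed $1$ and $2$, attains accuracy $(1+(1-\theta)t^*)/3$. With $\theta=\varepsilon$, a solution to exact design has $t\ge t^*-3\varepsilon/(1-\varepsilon)$. So (11) holds again.

**Each of (c) and (d) implies (a).** Both instances belong to the family by closure. In both, $t$ is found by evaluating the explicit pre-processor at $x^0$ and $x^1$.

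Let $\varepsilon\le1/16$. Try $\tau=1,1/2,\dots,2^{-2L}$ in turn, and output $\tau t$ at the first trial with $t\ge1/4$. If there is no such trial, output $0$. Give each call failure probability $\delta/(2L+1)$.

If $P=Q$, then $t\le0$ in every trial and the output is $0$. Otherwise $P$ and $Q$ differ at some point by at least $2^{-2L}$. Then $t^*=1$ for the last value of $\tau$, so some trial succeeds.

At the first success, $\mathrm{TV}(P,Q)\ge\tau/4$ by (11). Also $\mathrm{TV}(P,Q)\le\tau$. This is clear for $\tau=1$, and otherwise it holds because the preceding trial had $t^*<1/4+4\varepsilon\le1/2$. Now (11) gives
$$(1-16\varepsilon)\,\mathrm{TV}(P,Q)\le\tau t\le\mathrm{TV}(P,Q).$$
This is an FPRAS. ∎

## E Proof of Theorem 3

The idea is to stop reading features once the unread ones say almost nothing more about $Y$. The stopped model has a distance oracle, and stopping costs little accuracy. Put $\zeta=\varepsilon/(2(n+1))$.

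**Stopping.** Fix a group, and let $P_0,P_1$ be its two class-conditional laws. For a prefix $u$ with $P_0(u)P_1(u)>0$, define
$$\psi(u)=\mathrm{TV}\big(P_0(\cdot|u),P_1(\cdot|u)\big)=\mathbb E_{x\sim P_0(\cdot|u)}\Big(1-\frac{P_1(x|u)}{P_0(x|u)}\Big)_+.$$
This is the mean of a computable variable in $[0,1]$, so it can be estimated by sampling. With a fixed seed we obtain estimates $\hat\psi(u)$ that are accurate to $\zeta/4$ for all prefixes and all groups. If $P_0(u)P_1(u)=0$, set $\psi(u)=\hat\psi(u)=0$.

Read $X$ until the current prefix $u$ has length $n$ or satisfies $\hat\psi(u)<(n-|u|)\zeta$. Let $X'$ be this stopping prefix, padded with zeros. The prefix probabilities of $X'$ can be computed exactly, so $(A,X')$ is described by a model. Every stopping prefix satisfies
$$\psi(u)\le(n-|u|)\zeta+\zeta/4\le\varepsilon/2.\tag{12}$$

**A distance oracle for the stopped model.** The seminorms of $(A,X')$ are sums over groups, so we may treat one group at a time. At or below a stopping prefix, at most one string has positive probability, and the seminorm can be computed exactly.

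Consider a prefix $u$ that is reached and at which reading continues. Let $P_0',P_1'$ be the two laws of $X'$ conditional on $u$, and put $\psi'=\mathrm{TV}(P_0',P_1')$. We have $\psi(u)\ge(n-|u|)\zeta-\zeta/4$. By (12), every stopping prefix $u'$ below $u$ has $\psi(u')\le\psi_0$, where $\psi_0=(n-|u|-1)\zeta+\zeta/4$. For each such $u'$,
$$\sum_{x\succeq u'}\min_yP_y(x|u)\ge(1-\psi_0)\min_yP_y(u'|u).$$
Summing over $u'$ gives $1-\psi(u)\ge(1-\psi_0)(1-\psi')$. Therefore
$$\psi'\ge\psi(u)-\psi_0\ge\zeta/2.$$

If the two coefficients of a query have the same sign, its answer is the absolute value of the total mass, which is known exactly. Otherwise the query has the form $N=\|\alpha P_0'-\beta P_1'\|_1$ with known $\alpha,\beta>0$. We have
$$N\ge|\alpha-\beta|\qquad\text{and}\qquad N\ge2\max\{\alpha,\beta\}\psi'-|\alpha-\beta|.$$
Adding these gives $N\ge(\alpha+\beta)\zeta/4$.

Now sample from $(\alpha P_0'+\beta P_1')/(\alpha+\beta)$. The variable $|\alpha P_0'-\beta P_1'|/(\alpha P_0'+\beta P_1')$ lies in $[0,1]$ and has mean $N/(\alpha+\beta)\ge\zeta/4$. Polynomially many samples estimate this mean to any inverse-polynomial relative error. This is the required oracle.

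**The loss from stopping.** If $W$ is constant, there is nothing to prove. Otherwise, every pre-processor has the same confusion array as one that outputs $x_{\max}$ with some probability $h(x,a)$ and $x_{\min}$ otherwise. Equalized odds then says that $q_y=\mathbb E[h|Y=y,A=a]$ does not depend on $a$. Take an optimal such $h$.

In each group and at each stopping prefix $u$, replace $h$ by its mean under $P_0(\cdot|u)$. Use $P_1(\cdot|u)$ instead if $P_0(u)=0$, and any value if both masses vanish. The new rule depends only on $(A,X')$. It leaves $q_0$ unchanged. By (12), it changes $q_1$ to a value $q_{1,a}$ with $|q_{1,a}-q_1|\le\varepsilon/2$.

Let $q_1'$ be obtained by moving $q_1$ toward $q_0$ by $\min\{\varepsilon/2,|q_1-q_0|\}$. Then $q_1'$ lies between $q_0$ and $q_{1,a}$ for every $a$. In each group, a suitable mixture of the new rule and the constant rule $q_0$ therefore has rates exactly $(q_0,q_1')$. This pre-processor satisfies equalized odds, uses only $(A,X')$, and has distortion at most $\varepsilon/2$ above the optimum.

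Applying Corollary 1 to the stopped model, with $\Delta=0$ and accuracy $\varepsilon/2$, completes the proof. ∎

## F Proof of Corollary 2

**Part 1.** The three families are closed. Conditioning on a prefix preserves each of them, and the new parameters are computed by message passing. Point masses are product distributions. A mixture is represented by adding the component index to the hidden state, and the two extra bits are emitted from that index. Prefix probabilities are also computed by message passing.

After padding to equal numbers of hidden states, two hidden Markov models, or two latent tree models on the same tree, are smooth structured-decomposable circuits that differ only in their weights. So [14] gives condition (a) of Theorem 2 for all three families.

**Part 2.** Let $P,Q$ be Bayesian networks of in-degree two, and use the instance for (c) in Appendix D with $\tau=2^{-2L}$. Its class-conditional laws are Bayesian networks of in-degree at most four, since the first two bits can be added as parents of every other node.

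If $P=Q$, then $t^*=0$, and (10) shows that the least error is at least $1/2-\theta/2$. If $P\ne Q$, then $t^*=1$, and the least error is at most $\theta/2$. Distinguishing these cases is NP-hard by [10, Theorem 9].

The blind rule that predicts $0$ at $x^0$ and $1$ elsewhere has no false positives. Its true positive rates are $1$ and $1-\theta\tau$, so its error and discrimination are at most $\theta$. An aware rule can lower the first of these rates to $1-\theta\tau$. It then satisfies equalized odds with error $\theta\tau/2$.

**Part 3.** An efficient design algorithm decides, by (11), whether $P=Q$ in the instances of Part 2. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

Conversely, $N_u(v)$ is a sum of nonnegative, polynomial-time computable terms, each of which is zero or at least $2^{-\mathrm{poly}}$. After scaling and rounding the terms, it is a #P function up to negligible relative error. Every #P function has an FPRAS with an NP oracle [24, 17]. If $\mathrm{NP}\subseteq\mathrm{BPP}$, every model therefore has a distance oracle, and Corollary 1 applies.

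**Part 4.** Let $P,Q$ be product distributions. The instance for (c) then consists of mixtures of at most three product distributions. The distance $\mathrm{TV}(P,Q)$ is an integer multiple of the reciprocal of a known integer of polynomial bit length. With $\tau=1$ and $\varepsilon=2^{-\mathrm{poly}(L)}$, inequality (11) determines it exactly. This is #P-hard by [10, Theorem 4]. ∎
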